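# A note on the order of the arcs in Murty's ranking assignments algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variant of Murty's algorithm due to Pascoal, Captivo and Clímaco ranks $K$ assignments of an $n\times n$ problem with $\mathcal O(Kn^3)$ work, the analysis of an assignment with $d$ free arcs being charged $d^3$. These arcs may be listed in any order. This note studies how much work the order can save when no two assignments have the same cost. For independent exponential or continuous uniform costs and $\log K\le n^{1/200}$, the least work over all ordering rules is, with high probability, $n^3+Kn^{3/2}$ up to powers of $\log(nK)$. If $K$ is polynomial in $n$, there are networks where every rule needs $\Omega(Kn^3)$ work. For a single order of the rows chosen independently of the costs, the best worst-case expected work is $\Theta(n^3K^{1-3/n})$, for every $K\le n!$.

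**Key words:** Ranking assignments, lower bounds, random assignment problem

**AMS classification:** 90C27, 68Q25, 60C05

## 1 Introduction

The assignment problem asks for a least cost pairing of $n$ rows with $n$ columns, and its ranking version asks for the $K$ cheapest pairings. Murty [12] ranked assignments by partitioning the remaining solutions each time one is listed. Chegireddy and Hamacher [5] reached $\mathcal O(Kn^3)$ time with a different partition. Pascoal, Captivo and Clímaco [14] obtained that bound for Murty's own partition, by solving its subproblems from the smallest to the largest with one shortest path each. They suggested that the reduced dimension of these subproblems explains the good behaviour of their code.

The dimensions depend on a choice that [14] leaves free, namely the order in which the arcs of an assignment are used to form the partition. Miller, Stone and Cox [10], who also reoptimise by shortest paths, proposed to start with the arcs that look most expensive to remove, and supported this by experiments. Further computational work is found in [15]. No bound on what the best order can achieve seems to be known.

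The purpose of this note is to give such bounds. Assignments are assumed to have distinct costs. As in the analysis of [14], a shortest path problem on $h$ rows and $h$ columns is charged $h^2$ operations. The lower bounds refer to this measure of work, and not to arbitrary ranking algorithms. Three results are proved.

- A random order of the rows has expected work $\mathcal O(n^3K^{1-3/n})$ in every network. For every $K\le n!$, this is optimal among row orders that do not depend on the costs.
- If $K$ is polynomial in $n$, the bound $\mathcal O(Kn^3)$ of [14] is tight even when the order is chosen anew for each assignment, with full knowledge of the ranking.
- For independent exponential or continuous uniform costs and $\log K\le n^{1/200}$, the best order has work $n^3+Kn^{3/2}$, up to powers of $\log(nK)$ and with high probability. One sorting of the rows, in the spirit of [10], attains this value. A row order that ignores the costs needs $\Omega(Kn^3)$.

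The main step for the last result is a separation theorem: any two of the $K$ best assignments differ in at least about $\sqrt n$ rows. Earlier work on near-optimal assignments bounds distances from above. Aldous [1] proved that they are within $o(n)$ rows of the optimum, and Aldous and Percus [2] predicted a cubic relation between distance and excess cost.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the worst-case results. Section 4 deals with random costs.

## 2 The assignment problem

Consider a complete bipartite network with rows $\mathcal N_1=\{1,\dots,n\}$, columns $\mathcal N_2=\{1,\dots,n\}$ and real arc costs $c_{ij}$, where $n\ge2$. An assignment $a$ contains one arc of each row and one of each column, and $c(a)$ is the sum of their costs. Throughout, distinct assignments have distinct costs. Logarithms are natural.

A dual solution is a pair $(u,w)$ whose reduced costs $c_{ij}-u_i+w_j$ are non-negative. Arcs of reduced cost zero are *tight*. An assignment $a_1$ made of tight arcs is optimal, and then $c(a)-c(a_1)$ is the sum of the reduced costs of $a$.

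An assignment is *optimal on* $R\subseteq\mathcal N_1$ if it is the cheapest of those that agree with it outside $R$. It is then optimal on every subset of $R$. If it is not optimal on $R$, it can be improved along a single alternating cycle whose rows lie in $R$.

## 3 The ranking assignments problem

Let $a_1,\dots,a_K$ be the $K$ best assignments, in order of cost. Murty's algorithm finds $a_k$ as the optimum of a subproblem in which some arcs are forced and some are forbidden. The arcs of $a_k$ that are not forced are *free*. Their number $d_k$ is the *dimension* of $a_k$, so $d_1=n$.

To analyse $a_k$, its free arcs are listed as $e_1,\dots,e_{d_k}$. For each $h<d_k$ a new subproblem is formed by also forcing $e_1,\dots,e_{h-1}$ and forbidding $e_h$. Its optimum, if there is one, becomes a candidate with *parent* $a_k$. The variant in [14] solves these subproblems by shortest paths in networks with $2,3,\dots,d_k$ rows, at a total charge of $\Theta(d_k^3)$. The *work* is therefore defined as
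$$W=\sum_{k=1}^K d_k^3 .$$

An *ordering rule* is any way of choosing the lists, possibly depending on all the costs and on $K$. A *row order* is a rule that always lists the arcs according to one permutation of the rows. It is *blind* if this permutation, which may be random, is independent of the costs. The set of its last $d$ rows is denoted by $R_d$.

**Lemma 1.** *For a row order and $0\le d<n$, $d_k>d$ if and only if $a_k$ is optimal on $R_d$.*

*Proof.* By induction, the forced arcs of $a_k$ occupy the first $n-d_k$ rows, and the forbidden arcs lie in the first $n-d_k+1$ rows. If $d<d_k$, every assignment that agrees with $a_k$ outside $R_d$ thus belongs to the subproblem solved by $a_k$. If $d\ge d_k$, then $k>1$, and the parent of $a_k$ is cheaper and agrees with it outside $R_d$. ∎

### 3.1 Blind row orders

The upper bound follows from the fact that few assignments can be optimal on many sets of rows.

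**Lemma 2.** *Let $3\le d\le n$, $\alpha=d/(2n)$ and $m=\lceil\alpha^{-1}\log d\rceil$. Let $p(a)$ be the probability that $a$ is optimal on a set containing each row independently with probability $\alpha$. Then, summing over all assignments,*
$$\sum_a p(a)^m\le(18n/d)^n .$$

*Proof.* The sum is the expected number of assignments that are optimal on each of $m$ independent such sets. Put a row in class $s$ if the $s$-th set is the first that contains it. A row in none of the sets forms a class by itself. Each assignment counted is optimal on every class. It is therefore determined by the map sending each column to the class of its row.

Give class $s$ the weight $\frac\alpha4(1-\frac\alpha2)^{s-1}$, and each of the other classes the weight $\frac1{2n}$. The weights sum to at most 1. Let $\omega_i$ be the weight of the class of row $i$. If the columns choose classes independently with these probabilities, each of the maps above has probability $\prod_i\omega_i$. So there are at most $\prod_i\omega_i^{-1}$ of them.

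The variables $\omega_i$ are independent. Since $1-\alpha\le(1-\alpha/2)^2$,
$$\mathrm E\,\omega_i^{-1}\le4\sum_{s\ge1}\Big(1-\frac\alpha2\Big)^{s-1}+2n(1-\alpha)^m\le\frac8\alpha+\frac{2n}d=\frac{18n}d .\qquad∎$$

**Theorem 1.** *In every network and for every $K\le n!$, a uniformly random row order has expected work $\mathcal O(n^3K^{1-3/n})$.*

*Proof.* Let $D=K^{1/n}\le n$, and take $d$ with $36n/D\le d<n$. The random set of Lemma 2 has at most $d$ rows with probability at least $1/2$. In that case it is distributed as a random subset of $R_d$. By Lemma 1, $\Pr(d_k>d)\le2p(a_k)$.

Since $m\le3n(\log d)/d$, the power mean inequality and Lemma 2 give
$$\frac1K\sum_{k=1}^K\Pr(d_k>d)\le2\Big(\frac{18n}{dD}\Big)^{n/m}\le2\cdot2^{-d/(3\log d)} .$$
Consequently
$$\frac{\mathrm E\,W}K\le\Big(\frac{36n}D+1\Big)^3+2\sum_{d\ge36}\big((d+1)^3-d^3\big)2^{-d/(3\log d)}=\mathcal O\Big(\frac{n^3}{D^3}\Big).\qquad∎$$

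The matching lower bound uses a sparse random network. Lemma 3 ensures that it contains enough assignments. Arcs $(i,i)$ are called *diagonal*.

**Lemma 3.** *Let $0<\Delta\le n$, and let $\Gamma$ contain each arc independently with probability $p=\Delta/n$. With probability at least $0.7$, at least $(\Delta/200)^n$ assignments use only diagonal arcs and arcs of $\Gamma$.*

*Proof.* Let $e(A,B)$ count the arcs of $\Gamma$ from a set $A$ of rows to a set $B$ of columns. By Chernoff's bound, except with probability $4^ne^{-2n}<0.3$, we have $e(A,B)\ge p|A||B|/2$ whenever $p|A||B|\ge16n$. In particular,
$$e(A,B)\ge\tfrac\Delta4\min(|A|,|B|)\tag{1}$$
whenever the larger set has at least $n/2$ elements and the smaller at least $32n/\Delta$.

Minimise $\sum_i y_i$ over doubly stochastic matrices $X+\mathrm{diag}(y)$, where $y\ge0$ and $X$ is supported on $\Gamma$ with entries in $[0,4/\Delta]$. By duality, the minimum equals
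$$\sum_i(u_i-w_i)-\frac4\Delta\sum_{(i,j)\in\Gamma}(u_i-w_j)^+$$
for some $u,w$ with $u_i-w_i\le1$ for all $i$. With $A_t=\{i:u_i>t\}$ and $B_t=\{j:w_j\le t\}$, this is
$$\int\Big(|A_t|+|B_t|-n-\frac4\Delta e(A_t,B_t)\Big)dt .$$

The integrand is at most $|A_t\cap B_t|$. By (1), it can be positive only if $A_t$ or $B_t$ has fewer than $32n/\Delta$ elements. Both families are nested, so these small sets contain at most $64n/\Delta$ indices altogether. Each index lies in $A_t\cap B_t$ on an interval of length at most 1. Hence $\sum_i y_i\le64n/\Delta$.

The entries of row $i$ are at most $4/\Delta+y_i$. By the arithmetic-geometric mean inequality, each assignment contributes at most $(68/\Delta)^n$ to the permanent. The permanent of a doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$ [6], and $68e<200$. ∎

**Theorem 2.** *For every $K\le n!$ there is a distribution of the costs under which every blind row order has expected work $\Omega(n^3K^{1-3/n})$.*

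*Proof.* Let $\Delta=200K^{1/n}$. If $\Delta>n$, the claim follows from $W\ge K$. Otherwise let $p=\Delta/n$, and let the $U_{ij}$ be independent and uniform in $[0,1]$. Call $(i,j)$ *cheap* if $i=j$ or $U_{ij}\le p$. Cheap arcs cost $U_{ij}$ and the others cost $n+U_{ij}$. By Lemma 3, with probability at least $0.7$ all of $a_1,\dots,a_K$ use only cheap arcs.

The distribution is unchanged when one permutation is applied to both rows and columns. So the row order may be taken uniformly random. Let $d=\lfloor n/(10\Delta)\rfloor$ and $\alpha=d/n$, so that $dp\le1/10$. Any $L$ given rows lie in $R_d$ with probability at most $\alpha^L$.

If an assignment $a$ of cheap arcs is not optimal on $R_d$, it has an alternating cycle with rows in $R_d$ whose new arcs are cheap. There are two cases.

If all the new arcs are diagonal, the arcs they replace form a directed cycle of cheap off-diagonal arcs within $R_d$. The network contains such a cycle with probability at most $\sum_{L\ge2}(dp)^L\le1/90$.

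For the other case fix $a$. Let $B_a$ be the event that $a$ has an alternating cycle with rows in $R_d$ whose new arcs are cheap and not all diagonal. If $j$ of them are off-diagonal, they cut the cycle into $j$ runs. Each run is determined by its first row and its length. Thus
$$\Pr(B_a)\le\sum_{j\ge1}\Big(\frac{np\alpha}{1-\alpha}\Big)^j\le\frac14 .$$

Let $A_a$ be the event that $a$ is among the $K$ best. Fix $R_d$ and the $U_{ij}$ with $(i,j)\in a$. Then $A_a$ is increasing and $B_a$ is decreasing in the remaining $U_{ij}$, so they are negatively correlated by Harris' inequality [8]. Moreover, $A_a$ does not depend on $R_d$, and $B_a$ does not depend on the costs of $a$. It follows that $\Pr(A_a\cap B_a)\le\Pr(A_a)/4$.

Since $\sum_a\Pr(A_a)=K$, Lemma 1 shows that the expected number of $k$ with $d_k>d$ is at least $(0.7-\frac1{90}-\frac14)K\ge0.4K$. Hence $\mathrm E\,W\ge0.4K\,(n/(10\Delta))^3$. ∎

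### 3.2 An example for all ordering rules

A *flower* consists of an index $v$, its hub, and $q$ disjoint *petals*, each a sequence $i_1,\dots,i_h$ of further indices. The arcs of a petal are its cycle $(v,i_1),(i_1,i_2),\dots,(i_h,v)$ and its diagonal arcs $(i_s,i_s)$.

Take $g$ disjoint flowers. Give cost 0 to the arcs of their petals and to the diagonal arcs of the unused indices, and cost 1 to all other arcs. For $g=1$, $q=3$ and $h=1$ the matrix is
$$\begin{bmatrix}1&0&0&0\\0&0&1&1\\0&1&0&1\\0&1&1&0\end{bmatrix}.$$
An assignment of cost 0 chooses one petal in each flower, uses its cycle, and is diagonal elsewhere. After a small perturbation to remove ties, these $q^g$ assignments are still the best.

**Theorem 3.** *Let $t$ be a fixed positive integer. For all large $n$ and every $K\le n^t$, there is a network in which every ordering rule has work $\Omega(Kn^3)$. The constant depends only on $t$.*

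*Proof.* Assume $K\ge2$. Let $g=1$ if $K\le n/2$, and $g=t+1$ otherwise. Let $q=\lfloor K^{1/g}\rfloor$ and $h=\lfloor n/(2gq)\rfloor$. For large $n$ the flowers fit in the network, and
$$q\ge2,\qquad hq\ge n/(4g),\qquad K/2^g\le q^g\le K .$$

Fix the lists chosen by the rule, and let $a$ be uniform among the $q^g$ best assignments. Locate $a$ as follows, starting at $a_1$. Test the free arcs of the current assignment for membership in $a$, in their listed order. At the first failure, move to the optimum of the corresponding subproblem. If no test fails, the current assignment is $a$.

The assignments visited cost no more than $a$. A test therefore either gives no information or *probes* one petal, telling whether $a$ chose it. As long as the chosen petal of a flower is unprobed, it is uniform among the unprobed petals of that flower. So it survives until at most $m$ of them remain with probability at most $m/q$.

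Suppose $a\ne a_1$ has dimension at most $d$, and consider the moment just before the last failed test. The parent of $a$ would have given the same answers to all earlier tests. Hence, in a flower where it differs from $a$, the petal of $a$ is still unprobed. All rows of unprobed petals are free in the subproblem of $a$, so at most $d/h$ such petals remain.

Summing over the flowers, this has probability at most $gd/(hq)\le4g^2d/n$. Take $d=n/(8g^2)$. Then at least $K/2^{g+1}$ of the ranked assignments have dimension greater than $d$. ∎

## 4 Networks with random costs

The tests in [14] include networks with independent random costs. Here the costs are independent and exponential with mean 1. Costs uniform in $[0,1]$ are added in Theorems 4 and 5. It is assumed that $\log K\le n^{1/200}$, and $\Lambda=\log(nK)$. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

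### 4.1 The optimal tree

The tree used below is known, and its description by a transportation problem is given in [4]. Lemma 4 is not claimed as new. The independent increments go back to Nair, Prabhakar and Sharma [13], and the laws of the dual solution and of the tree are treated in [11] and [7, Sect. 5]. A proof is included for completeness.

Give each of the rows $1,\dots,n-1$ supply $n$, and each column demand $n-1$. These numbers are coprime, so every basic feasible solution is supported on a spanning tree. The tree has $2n-2$ arcs and every row needs at least two, so every row has exactly two. Conversely, any spanning tree with two arcs in each row is feasible: an arc with $s$ columns on its column's side carries flow $n-s$. The feasible bases are thus the trees on the columns with edges labelled by the rows.

Let $(u,w)$ be the dual solution of the optimal basis, which is almost surely unique. Set $u_n=\min_j(c_{nj}+w_j)$, attained at column $\rho$. Direct the tree towards $\rho$, call it $T$, and let $T(x)$ be the successor of $x\ne\rho$. Assign row $n$ to $\rho$ and every other row to the tail of its edge. These arcs are tight, so they form $a_1$.

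Now renumber the columns so that $w_1<\dots<w_n$, and give each row the number of its column in $a_1$. The tight arcs are $(x,x)$ and $(x,T(x))$. Define
$$G(t)=\sum_y(t-w_y)^+,\qquad z_x=e^{-G(w_x)},\qquad z_{n+1}=0,$$
$$\varphi_x=\int_{w_x}^\infty e^{-G(t)}dt=\sum_{s\ge x}\frac{z_s-z_{s+1}}s,\qquad\psi_x=\frac{\varphi_x}{z_x},\qquad P(x,y)=\frac{\varphi_{\max(x,y)}}{z_x}.$$
Since $\sum_y\varphi_{\max(x,y)}=z_x$, the matrix $P$ is stochastic and $\sum_y\varphi_y=z_1=1$.

**Lemma 4.**

1. *The increments $w_{s+1}-w_s$ are independent and exponential with rates $s(n-s)$. The numbers $z_2>\dots>z_n$ are distributed as $n-1$ sorted uniform points of $[0,1]$.*
2. *Given $w$, a tree $T$ with root $\rho$ has probability $n\psi_\rho\prod_{x\ne\rho}P(x,T(x))$.*
3. *Given $w$ and $T$, the $u_x$ are independent. The density of $u_x$ is proportional to $e^{-G}$ on $[w_s,\infty)$, where $s=\max(x,T(x))$, or $s=\rho$ if $x=\rho$.*
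4. *Given $w$, $T$ and $u$, the non-tight arcs have reduced costs $(w_y-u_x)^++E_{xy}$, with the $E_{xy}$ independent and exponential with mean 1.*

*Proof.* For a fixed basis and root, the map from $(u,w)$, taken modulo translation, to the $2n-1$ tight costs is unimodular. Every other cost must exceed $u_x-w_y$, which has probability $e^{-(u_x-w_y)^+}$. The joint density is therefore $\prod_xe^{-G(u_x)}$, restricted to $u_x\ge w_y$ on the tight arcs. This gives part 3, and the lack of memory of the exponential law gives part 4.

Integrating over $u$ leaves the weight $\varphi_\rho\prod_{x\ne\rho}\varphi_{\max(x,T(x))}$. The Laplacian of the edge weights $\varphi_{\max(x,y)}$ is $\sum_s(z_s-z_{s+1})\Pi_s$, where $\Pi_s$ is the orthogonal projection on the vectors of sum zero supported in $\{1,\dots,s\}$. These spaces are nested, so the non-zero eigenvalues are $z_2,\dots,z_n$. By the matrix-tree theorem, the weights of all rooted trees sum to $z_2\cdots z_n/n$. This gives part 2.

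It also shows that the density of $w$ is proportional to $\exp(-\sum_ss(n-s)(w_{s+1}-w_s))$. Finally, $\log(z_s/z_{s+1})=s(w_{s+1}-w_s)$ has rate $n-s$, as do the spacings of $n-1$ sorted exponential variables. ∎

Let $H=\{1,\dots,\lceil n/2\rceil\}$. Call $w$ *regular* if
$$z_{\lceil n/2\rceil}\ge\frac14,\qquad\varphi_1\le\frac{\log^2n}n,\qquad w_n-w_1\le\frac{\log^2n}n .$$
By Lemma 4, the first quantity tends to $1/2$ in probability and the other two have mean $\mathcal O((\log n)/n)$. So $w$ is regular with high probability.

Let $\mathrm{path}(y)$ be the path of $T$ from $y$ to the root. Let $I_\ell(y)$ be the set of its first $\ell$ nodes, or all of them if there are fewer. Let $\theta(\ell)$ be the fraction of ordered pairs $(y,y')$ such that $\mathrm{path}(y')$ meets $I_\ell(y)$.

**Lemma 5.** *For any given $\ell=\ell(n)\ge1$, with high probability:*

1. *for every $j$, the paths of any $j$ nodes cover at most $\sqrt{nj}\,\log n$ nodes;*
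2. *$\theta(\ell)\le\ell(\log n)^6/\sqrt n$.*

*Proof.* Fix a regular $w$. The number $\psi_y$ is a weighted mean of $1/s$ over $s\ge y$. It is thus non-increasing in $y$ and lies in $[1/n,1/y]$. It follows that
$$\frac{z_y}n\le P(x,y)\le\psi_y\le\frac{\log^2n}n,\qquad\sum_y\psi_y\le4\sum_{y\in H}\varphi_y+1\le5 .\tag{2}$$

First it is shown that every forest $F$, directed towards the roots of its components, satisfies
$$\Pr(F\subseteq T)\le e^{7/2}\log^2n\prod_{(x,y)\in F}P(x,y).\tag{3}$$
Count isolated nodes as components. For components $X,Y$, with $x$ the root of $X$, set
$$P'(X,Y)=\sum_{y\in Y}P(x,y),\qquad Q_Y=\sum_{y\in Y}\psi_y .$$
Let $1,\lambda_2,\lambda_3,\dots$ be the eigenvalues of the stochastic matrix $P'$. By the directed matrix-tree theorem, the completions of $F$ to a rooted spanning tree have total $P$-weight $\prod_{i\ge2}(1-\lambda_i)$.

The trace of $P'$ is non-negative, so $\sum_{i\ge2}\mathrm{Re}\,\lambda_i\ge-1$. Schur's inequality, applied after a diagonal similarity, gives
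$$\sum_i|\lambda_i|^2\le\sum_{X,Y}P'(X,Y)^2\frac{Q_X}{Q_Y}\le\sum_XQ_X\le5 .$$
Since $|1-\lambda|\le\exp(-\mathrm{Re}\,\lambda+|\lambda|^2/2)$, the total weight is at most $e^{7/2}$. Lemma 4 and (2) now give (3).

If part 1 fails for $j$, then $T$ contains at most $j$ disjoint directed paths with $L=\lceil\sqrt{nj}\log n\rceil\le n$ nodes in total. Write them one after another. There are at most $n^j$ choices for the positions where a path starts. For each choice, the products in (3) sum to at most $n^j$ times the probability that a certain random sequence of $L$ nodes has no repetition. This sequence is uniform at the starting positions and follows $P$ elsewhere.

By (2), each term can be generated by first tossing a coin which, with probability $1/8$, makes it an independent uniform element of $H$. Except with probability $e^{-L/64}$, at least $L/16$ terms arise in this way. The birthday bound then shows that there is no repetition with probability at most $2e^{-\kappa L^2/n}$, for an absolute $\kappa>0$. So part 1 fails with probability at most
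$$\mathcal O(\log^2n)\sum_{j\ge1}n^{2j}e^{-\kappa j\log^2n}=o(1).$$

When part 1 holds, the paths of a pair counted by $\theta(\ell)$ first meet after $s<\ell$ and $s'<\sqrt n\log n$ steps. By (2), two independent $P$-walks with uniform starts coincide at given times $s,s'$ with probability at most $(\log^2n)/n$. Apply (3) and sum over $s,s'$. The mean of $\theta(\ell)$, restricted to the event in part 1, is then $\mathcal O(\ell(\log n)^5/\sqrt n)$. Markov's inequality gives part 2. ∎

### 3.2 Distances and work

Only a rough estimate of the cost of $a_K$ is needed. Let $\varepsilon=\Lambda^{17}n^{-3/2}$. No attempt is made to optimise the powers of $\Lambda$.

**Lemma 6.** *With high probability, $c(a_K)\le c(a_1)+\varepsilon$.*

*Proof.* Let $\ell=\lfloor\sqrt n/\Lambda^{11}\rfloor$. By Lemma 5, we may fix a regular $w$ and a tree with $\theta(\ell)\le\Lambda^{-5}$. At most $n\theta(\ell)$ nodes have paths with fewer than $\ell$ nodes. Call $(x,y)$ *short* if $y\in H$ and $x\in I_\ell(y)\setminus\{y\}$. There are at least $n(\ell-1)/4$ short arcs, and each closes a directed cycle with $T$.

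By Lemma 4, the events $u_x\ge w_{\lceil n/2\rceil}$ are independent, and each has probability at least $\varphi_{\lceil n/2\rceil}/\varphi_1\ge\pi$, where $\pi=1/(4\Lambda^2)$. The rows can therefore be marked independently, each with probability exactly $\pi$, so that marked rows satisfy this inequality.

Define $\delta$ by $\pi\delta n\ell=\Lambda^2$. Call a short arc $(x,y)$ *active* if $x$ is marked and $E_{xy}\le\delta$. Its cycle then has reduced cost at most $\delta$.

The number of rows with an active arc is a sum of independent indicators. As $\delta n\le1$, its mean is at least $\pi\delta n(\ell-1)/8\ge\Lambda^2/9$. So it exceeds $2\Lambda$ with high probability. The expected number of pairs of active arcs in different rows whose cycles meet is at most $(\pi\delta\ell)^2n^2\theta(\ell)\le1/\Lambda$.

With high probability there are thus $\lceil\log_2K\rceil\le2\Lambda$ disjoint cycles, each of reduced cost at most $\delta$. Their subsets give at least $K$ assignments within $2\Lambda\delta\le\varepsilon$ of the optimum. ∎

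A row *varies* if $a_1,\dots,a_K$ do not all assign it to the same column.

**Theorem 4.** *Let the costs be independent, and either all exponential with mean 1 or all uniform in $[0,1]$. If $\log K\le n^{1/200}$, then with high probability:*

1. *at most $\sqrt n\,\Lambda^{18}$ rows vary;*
2. *any two of $a_1,\dots,a_K$ differ in at least $\sqrt n/\Lambda^{82}$ rows.*

*Proof.* Consider exponential costs first.

Part 1 is an isolation argument of the kind used in [3]. In the original numbering, fix all costs outside row $i$. Let $b_j$ be the least cost of assigning the other rows to the columns other than $j$. When Lemma 6 applies, row $i$ can vary only if the two smallest values of $c_{ij}+b_j$ are within $\varepsilon$. By lack of memory, this has probability at most $n\varepsilon$. Markov's inequality gives part 1.

For part 2, let $\ell=\lceil\sqrt n/\Lambda^{82}\rceil$ and fix a tree satisfying Lemma 5. Put an independent Poisson process of rate 1 on every ordered pair $(x,y)$, with first point $E_{xy}$ when the arc is not tight. A point $t$ is called a *link* from $x$ to $y$ of length $t$. Arcs of $T$ have length 0.

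View an assignment within $\varepsilon$ of the optimum as a permutation. Its non-trivial cycles consist of tree arcs and links, of total length at most $\varepsilon$. Each of these cycles contains a link. The links determine the assignment, because from the head of each one it follows $T$ until it meets the tail of a link.

Take two such assignments $a,b$ that differ in fewer than $\ell$ rows. We may assume that some link $e$, from $x_0$ to $y_0$, belongs to $a$ but not to $b$. Delete $e$. Call another link *reached* if it ends a walk from $y_0$ of length at most $\varepsilon$. Let $S$ be the union of the paths of $y_0$ and of the heads of the reached links, and let $I=I_\ell(y_0)$.

Following $a$ from $y_0$ shows that $x_0\in S$. Moreover, one of the following holds:

- (A) $x_0\in I$;
- (B) a reached link has its tail in $I$;
- (C) a reached link has a head whose path meets $I$.

Indeed, if (A) and (B) fail, then $a$ leaves every node of $I$ by its tree arc. So $|I|=\ell$ and $a$ moves all of $I$. Then $b$ must also move some $v\in I$. Follow the cycle of $b$ from $v$. The last link before returning to $v$ is reached and satisfies (C).

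It remains to show that, with high probability, no link $e$ of length at most $\varepsilon$ has $x_0\in S$ and satisfies (A), (B) or (C). By Mecke's formula [9, Theorem 4.1], the expected number of such links is found by integrating over the position of $e$, while the other links keep their original law. It is therefore at most
$$\varepsilon n\Big(\ell+\mathrm E\big[\,|S|\,\mathbf 1_{\text{(B) or (C)}}\big]\Big),\tag{4}$$
where $y_0$ is uniform.

Explore from $y_0$ by Dijkstra's method, regarding distance as time. Links are reached at rate $n$ times the number of nodes found so far. Each new head is uniform and independent of the past.

Let $J=\lceil\Lambda^{38}\rceil$. While fewer than $J$ links have been reached, Lemma 5 bounds the number of nodes found by $\sqrt{nJ}\,\Lambda$. The count of links up to time $\varepsilon$, stopped at $J$, is thus dominated by a Poisson variable of mean $\varepsilon n\sqrt{nJ}\,\Lambda\le J/\Lambda$. It gets to $J$ with probability at most $(e/\Lambda)^J\le1/n$, where $e$ is here the base of the logarithm. This case contributes at most 1 to the expectation in (4).

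In the remaining case $|S|\le\sqrt{nJ}\,\Lambda$. Event (B) has probability at most $\ell n\varepsilon$. One of the first $J$ heads satisfies (C) with probability at most $J\theta(\ell)$. Hence (4) is at most
$$\varepsilon n\Big(\ell+1+\sqrt{nJ}\,\Lambda\big(\ell n\varepsilon+J\theta(\ell)\big)\Big)=\mathcal O\Big(\frac{\ell\Lambda^{81}}{\sqrt n}\Big)=\mathcal O\Big(\frac1\Lambda\Big).$$
With Lemma 6, this proves part 2.

To pass to uniform costs, let $\tau=n^{-3/4}$. The two laws of $\min(c_{ij},\tau)$ have squared Hellinger distance $\mathcal O(\tau^3)$. Since $n^2\tau^3\to0$, the truncated matrices can be coupled to be equal with high probability.

In the exponential model, Lemma 4 gives $\Pr(u_x>w_n+\tau/4)\le e^{-n\tau/4}$. Together with regularity, this shows that with high probability all $u_x-w_y$ are at most $\tau/2$. Then $(u,w)$ is a dual solution for both matrices, and $a_1$ is tight in both. Arcs of cost at least $\tau$ have reduced cost at least $\tau/2>\varepsilon$. By Lemma 6, the two matrices have the same $K$ best assignments. ∎

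The *tolerance* of a row is the least value of $c(a)-c(a_1)$ over the assignments $a$ that differ from $a_1$ in that row. It is the length of a shortest alternating cycle through the row. So all tolerances are obtained in $\mathcal O(n^3)$ time from one all-pairs shortest path computation. The *tolerance order* sorts the rows by non-increasing tolerance. It does not depend on $K$.

**Theorem 5.** *Under the assumptions of Theorem 4, with high probability:*

1. *every ordering rule has $W\ge n^3+(K-1)\,n^{3/2}\Lambda^{-246}$;*
2. *the tolerance order has $W\le n^3+(K-1)\,n^{3/2}\Lambda^{54}$;*
3. *any given blind row order has $W\ge Kn^3/8$.*

*Proof.* For $k>1$, the forced arcs of $a_k$ belong to its parent. So $d_k$ is at least the number of rows in which the two differ, and Theorem 4 gives part 1.

A row varies exactly when its tolerance is at most $c(a_K)-c(a_1)$. The varying rows therefore come last in the tolerance order. For $k>1$, the first free row of $a_k$ varies, because $a_k$ differs there from its parent. So $d_k$ is at most the number of varying rows, which gives part 2.

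For part 3, the rows are exchangeable, so the order may be taken uniformly random. If $d_k\le n/2$, two of the ranked assignments differ only in the last $n/2$ rows. When Theorem 4 applies, this has probability at most $K^2\,2^{-\sqrt n/\Lambda^{82}}$, which tends to 0. ∎

## 5 Conclusions

The effect of the order of the arcs on the work of the variant in [14] depends on the network. For polynomial $K$, no rule improves the worst-case bound $\mathcal O(Kn^3)$. For the random costs and values of $K$ of Section 4, sorting the rows by tolerance saves a factor of about $n^{3/2}$ on each assignment after the first, and no rule saves more, apart from powers of $\log(nK)$. For blind row orders, the best worst-case expected work is $\Theta(n^3K^{1-3/n})$ for every $K$.

The results of Section 4 are asymptotic, and they do not cover integer costs from a small range, where ties occur. The worst-case work of the best rule for superpolynomial $K$ is also left open.
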